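\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,linkcolor=black,citecolor=black]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\dd}{\mathop{}\!\mathrm{d}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\Tr}{Tr}

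\begin{document}

\title{\bfseries Converse Noether theorem in time-homogeneous stochastic\\
control problems on closed manifolds via Weyl asymptotics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a converse of Noether theorem for time-homogeneous stochastic control problems on a closed manifold. We assume that the Hamilton--Jacobi--Bellman equation is smooth and non-degenerate, has zero or strictly positive discount, and admits a stationary solution. Suppose that a function of the state and of finitely many derivatives of the value function has the same discounted mean at time $0$ and at \emph{one} time $T$, for all starting points and all payoffs in a convex neighborhood of the stationary solution. We show that it is then the initial value of a $T$-periodic symmetry, and so of a Noether martingale. For first order quantities this is a contact symmetry.

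We deduce that, near the stationary solution, the map from payoffs to values at a single horizon determines the problem up to a loop of contact transformations generated by symmetries. As an application, we solve the aliasing problem for smooth non-degenerate diffusions on closed manifolds, without assuming reversibility. The transition law at one time always determines the diffusion matrix, and it determines the drift if and only if the diffusion has no continuous symmetry.
\end{abstract}

\section{Introduction}

In classical mechanics, the theorem of Emmy Noether can be read in two directions: symmetries produce conserved quantities, and conserved quantities generate symmetries (see, e.g., \cite{Olver}). The second direction makes symmetry analysis exhaustive. It guarantees that, once the determining equations have been solved, no conservation law has been overlooked.

\medskip

For controlled random systems, conservation is usually understood in mean. Thieullen and Zambrini \cite{TZ} attached martingales to the symmetries of a stochastic variational problem, and Lescot and Zambrini \cite{LZ} related these martingales to the Hamilton--Jacobi--Bellman (HJB) equation (see \cite{HZ} for a version on manifolds). For uncontrolled Markov processes, Baez and Fong \cite{BF} showed that a function of the state commutes with the generator exactly when its mean and variance are constant at all times. De Vecchi, Mastrogiacomo, Turra and Ugolini \cite{DMTU} treated general control problems. They proved that, if $\Omega$ generates a contact symmetry of the HJB equation, $U$ is the value function and $X$ is the optimal process, then $\Omega(t,X_t,U(t,X_t),\nabla U(t,X_t))$ is a local martingale.

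This raises the question whether such martingales account for all the quantities whose mean is preserved. Suppose that, for every final payoff and every starting point,
\begin{equation}\label{eq:intro}
\mathbb{E}_x\bigl[\Omega(X_T,U(T,X_T),\nabla U(T,X_T))\bigr]=\Omega(x,U(0,x),\nabla U(0,x)).
\end{equation}
If \eqref{eq:intro} holds for all small $T$, differentiation at $T=0$ gives the determining equation. If it holds for a single $T$, there is nothing to differentiate. The conditional expectations of the final value still form a martingale, but a priori they depend on the whole function $U(t,\cdot)$ and not only on its derivatives at $X_t$. This difficulty has no deterministic counterpart, because a Hamiltonian flow is itself made of contact transformations.

\medskip

The question is tied to a second one, known as the \emph{aliasing problem}: is a continuous-time model determined by what it does over one time step? The link is that any competing generator must commute with the transition operator, an observation used by Hansen and Scheinkman \cite{HSch}. We can distinguish three groups of results.\\
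The first concerns finite chains and linear Gaussian models, for which distinct generators with the same transition law were found by Speakman \cite{Speakman}, Phillips \cite{Phillips}, and Hansen and Sargent \cite{HSar}.\\
The second assumes reversibility. The generator is then the self-adjoint logarithm of the transition operator, and so it is unique among reversible ones \cite{HSch}. This fact underlies the statistical theory of low frequency data in \cite{GHR,Nickl}.\\
The third concerns initial-to-final inverse problems with a known principal part. For instance, Alberola, Aroua and Caro \cite{AAC} recover a super-exponentially decaying potential in the heat equation on $\R^n$, $n\geq2$.\\
We know of no previous description of all the aliases of a general irreversible diffusion, or of a fully nonlinear HJB equation.

\medskip

In this paper we answer both questions for time-homogeneous problems on a closed manifold, which includes the case of periodic data on $\R^n$. We assume that the HJB equation is smooth and non-degenerate, that the discount is zero or strictly positive, and that there is a stationary solution. Both drift and volatility may be controlled. No reversibility, analyticity or curvature condition is imposed.\\
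Our main result (Theorem~\ref{thm:main}) states that a quantity of any finite order which is conserved in mean at one horizon extends to a symmetry of the same order, trigonometric in time. Except for countably many resonant horizons, the quantity is itself a symmetry. There are at most $n(n+1)/2+2$ linearly independent first order quantities of this kind, and the bound is attained.\\
We then show (Theorem~\ref{thm:alias}) that two problems have the same values at horizon $T$, for payoffs near the stationary solution, exactly when their Hamiltonians are $H_0+\Omega$ and $H_0+\tilde\Omega$. Here $\Omega$ and $\tilde\Omega$ are contact symmetries of $H_0$ which fix the stationary solution and have the same flow at time $T$. The contact symmetries used in \cite{DMTU} are needed in both statements, since Lie point symmetries do not suffice (Example~\ref{ex:contact}).\\
Finally, we prove that a smooth non-degenerate diffusion on a closed manifold is determined by its transition law at one time if and only if it has no continuous symmetry (Theorem~\ref{thm:diffusion}).

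\medskip

The main tool is a local Weyl law for the root spaces of a non-self-adjoint transition operator (Lemma~\ref{lem:weyl}). It turns the vanishing of the trace of a finite matrix into an identity for principal symbols. We pass to the nonlinear problem by expanding at the stationary solution, as is done for centralizers of diffeomorphisms at a fixed point (see, e.g., \cite{Kopell}). The flat remainder is removed by parabolic unique continuation.

Examples~\ref{ex:time} and~\ref{ex:OU} show that time-homogeneity and compactness cannot simply be dropped. In particular, Merton's problem on the half-line, studied in \cite{DMTU}, is outside our setting. We also do not treat identities like \eqref{eq:intro} with different functions on the two sides.

\subsection*{Plan of the paper}

Section~\ref{s:survey} fixes the setting and recalls the direct Noether theorem, together with the uniqueness results that we quote. Section~\ref{s:weyl} studies the differential operators commuting with a transition operator. The converse Noether theorem and the description of problems with equal values are proved in Section~\ref{s:noether}. Section~\ref{s:aliasing} contains the application to diffusions and the examples.

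\section{A short review of stochastic control and its symmetries}\label{s:survey}

Throughout the paper, $M$ is a compact connected manifold without boundary, of dimension $n\geq1$, and $T>0$ is fixed. We write $J^m$ for the space of $m$-jets of real functions on $M$, and $j^mg(x)$ for the jet of $g$ at $x$. Neighborhoods of functions refer to the topology of $C^\infty(M)$.

\subsection{The control problem and its Bellman operator}

Consider a controlled diffusion on $M$ with Kolmogorov operators $\cL^a$, $a\in K$, discount rate $r(x,a)$, Lagrangian $L(x,a)$ and final payoff $g$. Its HJB equation is
\begin{equation}\label{eq:hjb}
\partial_tU+H[U]=0\quad\text{on }[0,T]\times M,\qquad U(T,\cdot)=g,
\end{equation}
where
\[
H[f](x)=H(j^2f(x))=\sup_{a\in K}\bigl\{\cL^af(x)-r(x,a)f(x)+L(x,a)\bigr\}.
\]
We use only the following properties of $H$. In particular, convexity plays no role in the proofs.

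\begin{assumption}\label{ass:1}
The function $H$ does not depend on time and is smooth on an open set $\cO\subset J^2$, on which the matrix $(\partial_{u_{x^ix^j}}H)$ is positive definite. The set of payoffs $\cU\subset C^\infty(M)$ is open and convex. For every $g\in\cU$, equation \eqref{eq:hjb} has a smooth solution whose spatial $2$-jets lie in $\cO$.
\end{assumption}

\begin{assumption}\label{ass:2}
There is $U_*\in\cU$ with $H[U_*]=0$. Moreover, either $\partial_uH\equiv0$ or $\partial_uH<0$ on $\cO$.
\end{assumption}

\begin{remark}
In a discounted problem, $U_*$ is the infinite horizon value function. In an undiscounted one, it is a solution to the ergodic problem, after the ergodic constant has been subtracted from $L$. This subtraction changes neither the optimal processes nor the spatial derivatives of $U$. If \eqref{eq:hjb} is smoothly solvable for all smooth payoffs, we can take $\cU=C^\infty(M)$. In any case, by the implicit function theorem, every sufficiently small convex neighborhood of a stationary solution can serve as $\cU$.
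\end{remark}

We set $S_\tau g=U(T-\tau,\cdot)$ and call $S_T$ the \emph{Bellman operator}. By standard parabolic theory (see, e.g., Chapter~8 of \cite{Lunardi}), the solution is unique and depends smoothly on $g$. The derivative $w(\tau)=DS_\tau(g)v$ solves
\begin{equation}\label{eq:lin}
\partial_\tau w=H'[S_\tau g]\,w,\qquad w(0)=v,
\end{equation}
where $H'[f]$ is the linearization of $H$ at $f$.

Let $X$ be the diffusion with generator $H'[U(t,\cdot)]-(\partial_uH)[U(t,\cdot)]$, and put
\[
\beta_t=\exp\int_0^t(\partial_uH)[U(s,\cdot)](X_s)\dd s.
\]
When the supremum defining $H$ is attained, the envelope theorem shows that $X$ is the optimal process and $\beta$ is its discount factor. By the Feynman--Kac formula,
\begin{equation}\label{eq:FK}
\bigl(DS_T(g)v\bigr)(x)=\mathbb{E}_x[\beta_T\,v(X_T)].
\end{equation}

\subsection{Symmetries and Noether martingales}

A \emph{differential function} is a smooth function $F$ on the preimage of $\cO$ in some $J^k$, $k\geq2$. We write $F[g](x)=F(j^kg(x))$, and we denote by $F'[g]$ and $F''[g]$ the first two derivatives of $g\mapsto F[g]$. They are a linear and a bilinear differential operator.

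We say that $F$ \emph{has order at most $m$ on $\cU$} if $F'[g]$ has order at most $m$ for all $g\in\cU$. Since $\cU$ is convex, integration along segments shows that this happens exactly when $F[g](x)$ is a smooth function of $j^mg(x)$ for $g\in\cU$.

Differential functions form a Lie algebra under $[F,G]=F'G-G'F$. For linear operators this bracket is the commutator. Differentiating it, we get
\begin{equation}\label{eq:bracket}
[F,G]'[g]\,v=\bigl[F'[g],G'[g]\bigr]v+F''[g](G[g],v)-G''[g](F[g],v).
\end{equation}

\begin{definition}
A smooth family $\Omega_t$ of differential functions is a \emph{symmetry} of $H$ on $\cU$ if
\begin{equation}\label{eq:det}
\partial_t\Omega_t+[H,\Omega_t]=0\qquad\text{on }\cU.
\end{equation}
It is a \emph{contact symmetry} if it has order at most one. It is a \emph{Lie point symmetry} if it has the form $\sum_iZ^i(t,x)u_{x^i}+\varphi(t,x,u)$.
\end{definition}

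For first order functions and $\partial_uH\equiv0$, equation \eqref{eq:det} is the determining equation of \cite{DMTU}. In our setting their Noether theorem takes the following form.

\begin{theorem}[Noether theorem]\label{thm:direct}
Let $\Omega_t$ be a symmetry on $\cU$, and let $U$ solve \eqref{eq:hjb} with $U(t,\cdot)\in\cU$ for all $t$. Then $\beta_t\,\Omega_t[U(t,\cdot)](X_t)$ is a martingale.
\end{theorem}

\begin{proof}
By \eqref{eq:det}, the smooth function $w=\Omega_t[U(t,\cdot)]$ satisfies $\partial_tw+H'[U]w=0$. The claim follows from It\^o's formula and the compactness of $M$.
\end{proof}

\subsection{Uniqueness results}

We need two classical facts on parabolic equations and one on geodesic flows.

\begin{theorem}\label{thm:uc}
Let $w$ be a smooth solution to $\partial_\tau w=\cL_\tau w$ on $[0,T]\times M$, where $\cL_\tau$ is a second order operator with smooth real coefficients and positive definite leading matrix.
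\begin{enumerate}[{\upshape(i)}]
\item If $w(T,\cdot)=0$, then $w=0$.
\item If $w(T,\cdot)$ vanishes to infinite order at one point, then $w(T,\cdot)=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Statement (i) is backward uniqueness \cite{LM}. Statement (ii) is space-like strong unique continuation \cite{AV,EFV}, applied in charts on the connected manifold $M$.
\end{proof}

\begin{remark}\label{rem:dense}
By (i), the operator $DS_T(g)$ is injective. Its range is dense in $C^\infty(M)$. Indeed, a distribution annihilating the range is the initial datum of a solution to the adjoint equation which vanishes at the final time, and so it is zero by (i).
\end{remark}

Let $p(x,\xi)$ be the squared norm on $T^*M$ defined by a Riemannian metric. A \emph{Killing tensor} of degree $m$ is a smooth function $a(x,\xi)$ which is a homogeneous polynomial of degree $m$ in $\xi$ and has Poisson bracket $\{a,p\}=0$.

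\begin{theorem}\label{thm:killing}
Killing tensors of a given degree form a finite-dimensional space, and a Killing tensor which vanishes on a non-empty open subset of $M$ is zero. In degree zero they are the constants. In degree one they are the Killing vector fields, which form a space of dimension at most $n(n+1)/2$.
\end{theorem}

\begin{proof}
The Killing equation prolongs to the equation for parallel sections of a vector bundle. See, e.g., \cite{Wolf}.
\end{proof}

\section{Commutants of transition operators via Weyl asymptotics}\label{s:weyl}

In this section $\cL$ is any second order operator on $M$ with smooth real coefficients and positive definite leading matrix $(\eta^{ij})$. We set
\[
P=e^{T\cL},\qquad p(x,\xi)=\sum_{i,j}\eta^{ij}(x)\xi_i\xi_j.
\]
Let $\gamma=\eta^{-1}$ be the associated metric and $\Delta$ its Laplace--Beltrami operator, so that $\cL-\Delta$ has order at most one. Inner products refer to the volume of $\gamma$. The symbol $\sigma_d(D)$ of an operator of order at most $d$ is obtained by replacing $\partial_x$ with $i\xi$ in its terms of order $d$. The symbol of $[A,B]$ is then $-i\{\sigma(A),\sigma(B)\}$.

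\subsection{A trace formula for root spaces}

Recall that the \emph{root space} of an eigenvalue is its generalized eigenspace. We start from two known results.

\begin{theorem}\label{thm:classical}
Put $c=(2\pi)^{-n}\operatorname{vol}\{p\leq1\}$.
\begin{enumerate}[{\upshape(i)}]
\item The spectrum of $-\cL$ consists of eigenvalues $z_j$, repeated according to their finite algebraic multiplicity. They satisfy $\operatorname{Re}z_j\to+\infty$ and $|\operatorname{Im}z_j|\leq C(1+|\operatorname{Re}z_j|)^{1/2}$, and
\[
N(\lambda):=\#\{j:\operatorname{Re}z_j\leq\lambda\}\sim c\lambda^{n/2}\qquad\text{as }\lambda\to+\infty.
\]
The root vectors span a dense subspace of $C^\infty(M,\mathbb{C})$.
\item Let $Q_\lambda$ be the spectral projection of $-\Delta$ on $[0,\lambda]$. For every differential operator $D$ of order at most $d$,
\begin{equation}\label{eq:localweyl}
\lim_{\lambda\to\infty}\lambda^{-(n+d)/2}\Tr(Q_\lambda DQ_\lambda)=(2\pi)^{-n}\int_{\{p\leq1\}}\sigma_d(D)\dd x\dd\xi.
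\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) is due to Carleman and Keldysh; see \cite{Agranovich} and Chapter~V of \cite{GK}. Density in $L^2$ gives density in every Sobolev space, by applying powers of a resolvent. Part (ii) is the local Weyl law; see, e.g., Chapter~15 of \cite{Zworski}.
\end{proof}

Let $V_\lambda$ be the sum of the root spaces of $-\cL$ with $\operatorname{Re}z_j\leq\lambda$. The root spaces of the compact operator $P$ for non-zero eigenvalues are finite-dimensional and invariant under $\cL$. Hence $V_\lambda$ is also the sum of the root spaces of $P$ with eigenvalues $|\mu|\geq e^{-T\lambda}$. In particular, \emph{$V_\lambda$ depends only on $P$}, and it is preserved by every differential operator commuting with $P$.

Root vectors can be very far from orthogonal. The next lemma shows that traces on $V_\lambda$ nevertheless behave as in the self-adjoint case. Its proof uses a quantitative form of the bathtub principle (cf.\ Theorem~1.14 in \cite{LL}).

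\begin{lemma}\label{lem:weyl}
Let $D$ be a differential operator of order at most $d$ which preserves every $V_\lambda$. Then
\[
\lim_{\lambda\to\infty}\lambda^{-(n+d)/2}\Tr\bigl(D|_{V_\lambda}\bigr)=(2\pi)^{-n}\int_{\{p\leq1\}}\sigma_d(D)\dd x\dd\xi.
\]
\end{lemma}

\begin{proof}
Let $\Pi$ be the \emph{orthogonal} projection on $V_\lambda$, let $(e_i)$ be an orthonormal basis of $V_\lambda$, and write $Q=Q_\lambda$. Put
\[
\|e\|_k^2=\langle(1-\Delta)^ke,e\rangle,\qquad m_k=\sum_i\|e_i\|_k^2.
\]
For $k\geq1$, the operator $R=(-\cL)^k-(1-\Delta)^k$ has order at most $2k-1$. Hence, for every $\varepsilon>0$,
\[
|\langle Re,e\rangle|\leq C\|e\|_k\|e\|_{k-1}\leq\varepsilon\|e\|_k^2+C_\varepsilon\|e\|_0^2.
\]
Since $V_\lambda$ is invariant under $\cL$, summation over the basis gives
\[
\Bigl|m_k-\sum_{\operatorname{Re}z_j\leq\lambda}z_j^k\Bigr|\leq\varepsilon m_k+C_\varepsilon N(\lambda).
\]
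By Theorem~\ref{thm:classical}(i), it follows that
\begin{equation}\label{eq:moments}
m_k=O(\lambda^{k+n/2})\quad(k\geq0),\qquad m_1=\sum_{\operatorname{Re}z_j\leq\lambda}\operatorname{Re}z_j+o(\lambda^{1+n/2}).
\end{equation}

Let $(\phi_j)$ be an orthonormal eigenbasis of $-\Delta$, with eigenvalues $\lambda_j$, and set $\theta_j=\|\Pi\phi_j\|_0^2\in[0,1]$. Then $\sum_j\theta_j=N(\lambda)$ and $\sum_j\lambda_j\theta_j=m_1-N(\lambda)$. The counting functions of $(\lambda_j)$ and of $(\operatorname{Re}z_j)$ are both asymptotic to $c\lambda^{n/2}$. Therefore \eqref{eq:moments} yields
\[
\sum_j(\lambda_j-\lambda)\bigl(\theta_j-\mathbf{1}_{\lambda_j\leq\lambda}\bigr)=o(\lambda^{1+n/2}).
\]
Every term of this sum is non-negative. Fix $\varepsilon\in(0,1)$. The indices with $|\lambda_j-\lambda|>\varepsilon\lambda$ thus contribute $o(\lambda^{n/2})$ to $\sum_j|\theta_j-\mathbf{1}_{\lambda_j\leq\lambda}|$. The number of remaining indices is at most $C\varepsilon\lambda^{n/2}+o(\lambda^{n/2})$. Letting $\varepsilon\to0$, we obtain for the Hilbert--Schmidt norm
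\begin{equation}\label{eq:HS}
\|\Pi-Q\|_{\HS}^2=\Tr\Pi+\Tr Q-2\Tr(\Pi Q)=\sum_j\bigl|\theta_j-\mathbf{1}_{\lambda_j\leq\lambda}\bigr|=o(\lambda^{n/2}).
\end{equation}

Finally, $\Tr(D|_{V_\lambda})=\Tr(\Pi D\Pi)$ and $\Pi D\Pi-QDQ=(\Pi-Q)D\Pi+QD(\Pi-Q)$, so that
\[
\bigl|\Tr(\Pi D\Pi)-\Tr(QDQ)\bigr|\leq\|\Pi-Q\|_{\HS}\bigl(\|D\Pi\|_{\HS}+\|D^*Q\|_{\HS}\bigr).
\]
Both norms in parentheses are $O(\lambda^{d/2+n/4})$, the first one by \eqref{eq:moments}. We conclude by \eqref{eq:HS} and \eqref{eq:localweyl}.
\end{proof}

\subsection{Differential operators commuting with the transition operator}

We apply Lemma~\ref{lem:weyl} to three different operators. The double commutator in the second case is familiar from sum rules for self-adjoint operators (see \cite{HarrellStubbe}).

\begin{theorem}\label{thm:linear}
The following statements hold.
\begin{enumerate}[{\upshape(i)}]
\item If $\tilde\cL$ is another operator of the same type and $e^{T\tilde\cL}=P$, then $\tilde\cL-\cL$ has order at most one.
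\item If a real differential operator $A$ of order at most $m$ commutes with $P$, then $\sigma_m(A)$ is a Killing tensor.
\item If a differential operator $A$ with complex coefficients satisfies $PA=\nu AP$, with $\nu\neq0$ and $|\nu|\neq1$, then $A=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The operators $\cL$ and $\tilde\cL$ have the same spaces $V_\lambda$, and both preserve them. The symbol of $D=\tilde\cL-\cL$ is $p-\tilde p$. Applying Lemma~\ref{lem:weyl} once with $\cL$ and once with $\tilde\cL$, we get
\[
0=\int_{\{p\leq1\}}(p-\tilde p)-\int_{\{\tilde p\leq1\}}(p-\tilde p)=-\int_{\{p\leq1<\tilde p\}\cup\{\tilde p\leq1<p\}}|p-\tilde p|.
\]
By continuity and homogeneity, $p=\tilde p$.

(ii) Write $\sigma_m(A)=i^ma$, with $a$ real. The operator $D=[A,[A,\cL]]$ has order at most $2m$ and symbol $(-1)^m\{a,\{a,p\}\}$. Its restriction to $V_\lambda$ is a commutator of matrices, and so has trace zero. The vector field $\{a,\cdot\}$ is divergence free. Hence Lemma~\ref{lem:weyl} and the divergence theorem give
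\[
0=\int_{\{p\leq1\}}\{a,\{a,p\}\}\dd x\dd\xi=\int_{\{p=1\}}\{a,p\}^2\dd\ell,
\]
where $\ell$ is the Liouville measure on $\{p=1\}$. Thus $\{a,p\}=0$.

(iii) Taking adjoints gives $P^*A^*=\bar\nu^{-1}A^*P^*$, with $P^*=e^{T\cL^*}$. We may therefore assume $|\nu|>1$. Suppose that $A\neq0$ has order $m$, and let $\bar A$ be the operator with conjugate coefficients. Since $P$ is real, $D=\bar AA$ satisfies $PD=|\nu|^2DP$. It therefore maps the root space of $P$ for $\mu$ into the one for $|\nu|^2\mu$. So $D$ preserves $V_\lambda$ and is nilpotent there. Its trace vanishes, whereas its symbol $(-1)^m|\sigma_m(A)|^2$ has non-zero integral. This contradicts Lemma~\ref{lem:weyl}.
\end{proof}

Let $\cD_m$ be the space of real differential operators of order at most $m$ which commute with $P$.

\begin{corollary}\label{cor:finite}
The space $\cD_m$ is finite-dimensional and $[\cL,\cD_m]\subset\cD_m$. Moreover, $\cD_0=\R$ and $\dim\cD_1\leq n(n+1)/2+1$.
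\end{corollary}

\begin{proof}
By Theorem~\ref{thm:linear}(ii), the symbol embeds $\cD_m/\cD_{m-1}$ in the Killing tensors of degree $m$, where $\cD_{-1}=0$. So Theorem~\ref{thm:killing} applies. For $A\in\cD_m$, the operator $[\cL,A]$ commutes with $P$, and its symbol of order $m+1$ vanishes.
\end{proof}

\begin{lemma}\label{lem:inner}
Let $\mathfrak g\subset\cD_1$ be a Lie subalgebra with $[\cL,\mathfrak g]\subset\mathfrak g$. Then there is $A_0\in\mathfrak g$ such that $\cL-A_0$ commutes with every element of $\mathfrak g$.
\end{lemma}

\begin{proof}
By the Krein--Rutman theorem, there is $h>0$ with $\cL h=\kappa h$, and $e^{T\kappa}$ is a simple eigenvalue of $P$. Conjugating all operators by $h$, we may assume $h=1$. Then $\cL=\Delta+b+\kappa$ for a vector field $b$.

For $A\in\cD_1$, the function $A1$ lies in the same eigenspace of $P$ as $1$, and so it is constant. Hence $A$ is the sum of a Killing field $Z$ and a constant, and $[\cL,A]=[b,Z]$. It follows that $\mathfrak g$ is a subalgebra of the Lie algebra of the compact group $\operatorname{Isom}(M,\gamma)\times S^1$. Thus $\mathfrak g=\mathfrak z\oplus\mathfrak s$, where $\mathfrak z$ is the center and $\mathfrak s=[\mathfrak g,\mathfrak g]$ is semisimple.

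The derivation $[\cL,\cdot]$ preserves both summands. On $\mathfrak s$ it equals $[A_0,\cdot]$ for some $A_0\in\mathfrak s$. If $A\in\mathfrak z$, then $[A,[\cL,A]]=0$, that is, $[Z,[Z,b]]=0$. Since $Z$ is Killing, $[Z,\cdot]$ is skew-symmetric for the $L^2$ product of vector fields. Therefore $[Z,b]=0$, and $[\cL,A]=0=[A_0,A]$.
\end{proof}

\section{Converse Noether theorem for stochastic optimal control}\label{s:noether}

From now on, $\cL=H'[U_*]$ and $P=e^{T\cL}=DS_T(U_*)$. The metric $\gamma$ is thus the one defined by the diffusion matrix of the stationary optimal process.

\subsection{The case of a quantity conserved in mean}

\begin{definition}\label{def:mean}
A differential function $\Omega$ is \emph{conserved in mean at horizon $T$} if, for every $g\in\cU$ and $x\in M$,
\[
\mathbb{E}_x\bigl[\beta_T\,\Omega[g](X_T)\bigr]=\Omega[U(0,\cdot)](x).
\]
\end{definition}

By \eqref{eq:FK}, this condition can be written as
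\begin{equation}\label{eq:mean}
DS_T(g)\,\Omega[g]=\Omega[S_Tg],\qquad g\in\cU.
\end{equation}
We denote by $\cC$ the space of such functions, identifying two of them when they agree on $\cU$. We can now state our main result.

\begin{theorem}[Converse Noether theorem]\label{thm:main}
Let Assumptions~\ref{ass:1} and~\ref{ass:2} hold, and let $\Omega$ be conserved in mean at horizon $T$ and of order at most $m$, where $m\geq1$.
\begin{enumerate}[{\upshape(i)}]
\item There is a symmetry $\Omega_t$ of $H$ on $\cU$, of order at most $m$, which is a $T$-periodic trigonometric polynomial in $t$ and satisfies $\Omega_0=\Omega_T=\Omega$. For $m=1$ it is a contact symmetry.
\item If no two eigenvalues of $\cL$ differ by a non-zero element of $(2\pi i/T)\mathbb{Z}$, then $\Omega$ is itself a symmetry.
\item The elements of $\cC$ of order at most one form a space of dimension at most $n(n+1)/2+2$.
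\end{enumerate}
\end{theorem}

\begin{remark}
When $\cU=C^\infty(M)$, Theorems~\ref{thm:direct} and~\ref{thm:main} together say that the quantities conserved in mean at horizon $T$ are exactly the initial values of $T$-periodic symmetries. The condition in (ii) holds for all $T$ outside a countable set. It holds for every $T$ if the stationary optimal process is reversible.
\end{remark}

The proof of Theorem~\ref{thm:main} relies on three lemmas. We write $\delta=[H,\cdot]$ and $A_\Omega=\Omega'[U_*]$.

\begin{lemma}\label{lem:algebra}
The space $\cC$ is a Lie algebra containing $H$. For $\Omega\in\cC$, the function $\Omega[U_*]$ is constant, the operator $A_\Omega$ commutes with $P$, and
\begin{equation}\label{eq:delta}
(\delta\Omega)[U_*]=0,\qquad A_{\delta\Omega}=[\cL,A_\Omega].
\end{equation}
\end{lemma}

\begin{proof}
Since $H$ does not depend on time, $\partial_\tau S_\tau g=H[S_\tau g]$ solves \eqref{eq:lin}. Hence $H\in\cC$. Differentiating \eqref{eq:mean} in a direction $v$, we get
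\begin{equation}\label{eq:diffmean}
D^2S_T(g)(\Omega[g],v)+DS_T(g)\,\Omega'[g]v=\Omega'[S_Tg]\,DS_T(g)v.
\end{equation}
Take $v=\Theta[g]$ with $\Theta\in\cC$, and subtract the same identity with $\Omega$ and $\Theta$ exchanged. The second derivatives cancel, and we obtain $[\Omega,\Theta]\in\cC$.

By \eqref{eq:mean}, the function $w=\Omega[U_*]$ satisfies $Pw=w$. If $\partial_uH<0$, then $P$ is a strict contraction in the supremum norm, and $w=0$. If $\partial_uH\equiv0$, then $w$ is constant by the strong maximum principle. In this second case, $DS_T(g)1=1$ and $H'[g]1=0$ for all $g$. So in both cases
\[
\cL w=0,\qquad H''[U_*](w,\cdot)=0,\qquad D^2S_T(U_*)(w,\cdot)=0.
\]
Now \eqref{eq:diffmean} at $g=U_*$ reads $PA_\Omega=A_\Omega P$. The relations \eqref{eq:delta} follow from \eqref{eq:bracket} and $H[U_*]=0$.
\end{proof}

\begin{lemma}\label{lem:injective}
If $\Omega\in\cC$ satisfies $\Omega[U_*]=0$ and $A_\Omega=0$, then $\Omega=0$ on $\cU$.
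\end{lemma}

\begin{proof}
We regard $\Omega$ as a function on an open subset of $J^l$. We call it \emph{flat along $f$} if all its derivatives vanish at every point of $j^lf(M)$.

\emph{Step 1: $\Omega$ is flat along $U_*$.} Otherwise, let $k\geq2$ be the order of the first non-zero derivative of $g\mapsto\Omega[g]$ at $U_*$. This derivative is a symmetric $k$-linear differential operator $B$. We insert $g=U_*+\varepsilon v$ in \eqref{eq:mean}, compare the coefficients of $\varepsilon^k$ and polarize. This gives
\begin{equation}\label{eq:B}
PB(v_1,\ldots,v_k)=B(Pv_1,\ldots,Pv_k),
\end{equation}
which extends to complex arguments.

Let $E_2,\ldots,E_k$ be root spaces of $P$, with eigenvalues $\mu_2,\ldots,\mu_k$ whose product $\nu$ satisfies $|\nu|\neq1$. On $W=E_2\otimes\cdots\otimes E_k$ we have $P^{\otimes(k-1)}=\nu+\mathcal N$, with $\mathcal N$ nilpotent. For $y\in W$, consider the linear differential operator $B_y=B(\cdot,y)$. By \eqref{eq:B},
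\[
PB_y=(\nu B_y+B_{\mathcal Ny})P.
\]
If some $B_y$ were non-zero, then, replacing $y$ with a suitable $\mathcal N^jy$, we could assume $B_y\neq0$ and $B_{\mathcal Ny}=0$. This is excluded by Theorem~\ref{thm:linear}(iii). So $B_y=0$ for all $y\in W$.

Fix now a smooth function $v_1$ and root vectors $v_3,\ldots,v_k$. We have shown that the differential operator $B(v_1,\cdot,v_3,\ldots,v_k)$ vanishes on all but finitely many root spaces of $P$. By the density of root vectors, it has finite rank. A non-zero differential operator has infinite rank, as one sees by applying it to functions with disjoint supports. Hence this operator is zero. Using density once more, we get $B=0$, a contradiction.

\emph{Step 2: if $g_0\in\cU$ and $\Omega$ is flat along $S_Tg_0$, then $\Omega[g]=0$ for all $g$ near $g_0$.} Let $x_1\in M$ and choose $x_0\neq x_1$. By Remark~\ref{rem:dense}, there is a finite-dimensional affine space of payoffs through $g_0$ on which the map
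\begin{equation}\label{eq:submersion}
(x,g)\longmapsto\bigl(j^l(S_Tg)(x_0),\,j^l(S_Tg)(x)\bigr)\in J^l_{x_0}\times J^l
\end{equation}
is a submersion at $(x_1,g_0)$. So every jet $\zeta$ close to $j^l(S_Tg_0)(x_1)$ is a jet of $S_Tg$, for some $g\in\cU$ with $j^l(S_Tg)(x_0)=j^l(S_Tg_0)(x_0)$.

For such a $g$, flatness implies that $\Omega[S_Tg]$ vanishes to infinite order at $x_0$. By \eqref{eq:mean}, this function is the value at time $T$ of a solution to \eqref{eq:lin}. Theorem~\ref{thm:uc}(ii) shows that it vanishes on $M$, and in particular $\Omega(\zeta)=0$.

Since $x_1$ is arbitrary, $\Omega$ vanishes on a neighborhood of the compact set $j^l(S_Tg_0)(M)$. For $g$ near $g_0$ we then have $DS_T(g)\Omega[g]=\Omega[S_Tg]=0$. As $DS_T(g)$ is injective, $\Omega[g]=0$.

\emph{Step 3: conclusion.} Let $\cZ$ be the interior of $\{g\in\cU:\Omega[g]=0\}$. Since $S_TU_*=U_*$, Steps 1 and 2 give $U_*\in\cZ$. If $g_1\in\cZ$, then $\Omega[S_Tg]=0$ for all $g$ near $g_1$. By the submersion property of \eqref{eq:submersion}, $\Omega$ vanishes near $j^l(S_Tg_1)(M)$, and so it is flat along $S_Tg_1$. Flatness passes to limits, so Step 2 shows that $\cZ$ is closed in $\cU$. Since $\cU$ is connected, $\cZ=\cU$.
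\end{proof}

\begin{lemma}\label{lem:order}
Let $\Omega\in\cC$, and suppose that $A_\Omega$ has order at most $m$, where $m\geq1$. Then the space $\mathcal V=\operatorname{span}\{\delta^j\Omega:j\geq0\}\subset\cC$ is finite-dimensional, and all its elements have order at most $m$ on $\cU$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:algebra} and Corollary~\ref{cor:finite}, the map $\Theta\mapsto(\Theta[U_*],A_\Theta)$ sends $\mathcal V$ into $\R\times\cD_m$. It is injective by Lemma~\ref{lem:injective}, so $\mathcal V$ is finite-dimensional.

Let $l$ be the largest order on $\cU$ of an element of $\mathcal V$, and suppose that $l>m$. Then $l\geq2$. Take $\Theta\in\mathcal V$ and $g\in\cU$, and apply \eqref{eq:bracket} to $[H,\Theta]\in\mathcal V$. The left-hand side and the last two terms have order at most $l$ in $v$. The same must hold for $[H'[g],\Theta'[g]]$. This means that
\[
a_g:=\sigma_l(\Theta'[g])
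\]
is a Killing tensor for the metric associated with $H'[g]$.

The set $\cZ=\{g\in\cU:a_g=0\}$ is closed in $\cU$. It contains $U_*$, because $A_\Theta\in\cD_m$. Suppose that $g\in\cZ$, that $g+v\in\cU$, and that $v$ vanishes on a non-empty open set. Then $a_{g+v}$ vanishes on that set, and $g+v\in\cZ$ by Theorem~\ref{thm:killing}. Now fix $\chi\in C^\infty(M)$ equal to $0$ on one non-empty open set and to $1$ on another. For any small $v$, we can add to $g$ first $\chi v$ and then $(1-\chi)v$, remaining in $\cZ$. So $\cZ$ is open, and $\cZ=\cU$. Thus every $\Theta\in\mathcal V$ has order less than $l$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) By Lemma~\ref{lem:order}, $\delta$ acts on the finite-dimensional space $\mathcal V$. Set $\Omega_t=e^{(T-t)\delta}\Omega$. This family has order at most $m$, solves \eqref{eq:det} and satisfies $\Omega_T=\Omega$.

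For $g$ near $U_*$, the solution to \eqref{eq:hjb} stays in $\cU$. Theorem~\ref{thm:direct} and \eqref{eq:mean} then give
\[
\Omega_0[S_Tg]=DS_T(g)\,\Omega[g]=\Omega[S_Tg].
\]
Hence $\Theta=\Omega_0-\Omega\in\cC$ satisfies $\Theta[U_*]=0$ and $A_\Theta P=0$. Since $P$ has dense range, $A_\Theta=0$, and Lemma~\ref{lem:injective} gives $\Theta=0$. Thus $e^{T\delta}$ fixes $\Omega$, and so it is the identity on $\mathcal V$. It follows that $\delta$ is diagonalizable on the complexification of $\mathcal V$, with eigenvalues $i\omega_k$, where $\omega_k=2\pi k/T$ and $k\in\mathbb{Z}$. We obtain a finite sum
\[
\Omega_t=\sum_ke^{-i\omega_kt}\,\Omega^{(k)},\qquad\delta\Omega^{(k)}=i\omega_k\Omega^{(k)}.
\]

(ii) Let $k\neq0$ and $A=A_{\Omega^{(k)}}$. By \eqref{eq:delta}, we have $\Omega^{(k)}[U_*]=0$ and $[\cL,A]=i\omega_kA$. So $A$ maps the root space of $\cL$ for an eigenvalue $z$ into the one for $z+i\omega_k$, which is trivial by hypothesis. The density of root vectors gives $A=0$. Lemma~\ref{lem:injective}, applied to real and imaginary parts, gives $\Omega^{(k)}=0$.

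(iii) By Lemmas~\ref{lem:algebra} and~\ref{lem:injective}, this space embeds in $\R\times\cD_1$. The bound follows from Corollary~\ref{cor:finite}.
\end{proof}

\begin{remark}\label{rem:point}
Suppose that the volatility is not controlled, so that $H=\sum_{i,j}\eta^{ij}(x)u_{x^ix^j}+h(x,u,u_x)$. Then, for $m=1$, the symmetry in Theorem~\ref{thm:main} is a Lie point symmetry. Indeed, $H''$ now has order one in each argument, so the proof of Lemma~\ref{lem:order} also works with $l=1$. It shows that $a_g$ is a Killing tensor for the fixed metric $\gamma$. The connectedness argument, applied to $a_g-a_{U_*}$, then shows that $a_g$ does not depend on $g$.
\end{remark}

\subsection{The case of two problems with the same Bellman operator}

Let $\Omega$ have order at most one, with $\Omega[U_*]=0$. The contact vector field generated by $\Omega$ is then tangent to the compact set $j^1U_*(M)$. By the method of characteristics, the problem
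\[
\partial_sf=\Omega[f],\qquad f(0)=g,
\]
has a smooth solution for $|s|\leq T$ whenever $g$ is close to $U_*$. We denote it by $F^s_\Omega g$. This is the action on functions of the contact flow of $\Omega$.

\begin{theorem}\label{thm:alias}
Let $H$ satisfy Assumptions~\ref{ass:1} and~\ref{ass:2}. Let $\tilde H$ satisfy Assumption~\ref{ass:1} with the same $\cO$ and $\cU$, and denote its solution operators by $\tilde S_\tau$. If $\tilde S_T=S_T$ on $\cU$, then
\begin{equation}\label{eq:decomposition}
H=H_0+\Omega,\qquad\tilde H=H_0+\tilde\Omega\qquad\text{on }\cU,
\end{equation}
where
\begin{enumerate}[{\upshape(a)}]
\item $\Omega$ and $\tilde\Omega$ are time-independent contact symmetries of $H_0$, with $\Omega[U_*]=\tilde\Omega[U_*]=0$;
\item $F^T_\Omega=F^T_{\tilde\Omega}$ near $U_*$.
\end{enumerate}
Conversely, \eqref{eq:decomposition}, {\upshape(a)} and {\upshape(b)} imply that $\tilde S_T=S_T$ near $U_*$. In this case the two problems are related near $U_*$ by a loop of contact transformations:
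\begin{equation}\label{eq:loop}
\tilde S_\tau=F^\tau_{\tilde\Omega}\circ F^{-\tau}_\Omega\circ S_\tau,\qquad0\leq\tau\leq T.
\end{equation}
\end{theorem}

In particular, $H$ and $\tilde H$ have the same derivatives with respect to $u_{xx}$. So one horizon always determines the optimal diffusion matrix as a function of the jet of the value function.

\begin{proof}
Suppose that $\tilde S_T=S_T$. As in Lemma~\ref{lem:algebra}, $\tilde H$ satisfies \eqref{eq:mean} for $\tilde S_T$, and so $\tilde H\in\cC$. In particular, $\tilde H[U_*]$ is a constant. If this constant were not zero, the maximum principle would give $\partial_\tau\tilde S_\tau U_*$ a strict sign for all $\tau$, contradicting $\tilde S_TU_*=U_*$. Thus $U_*$ is stationary for $\tilde H$ as well, and $e^{T\tilde\cL}=P$ for $\tilde\cL=\tilde H'[U_*]$.

Put $\Theta=\tilde H-H\in\cC$. By Theorem~\ref{thm:linear}(i), the operator $A_\Theta=\tilde\cL-\cL$ has order at most one. Hence $\Theta$ belongs to
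\[
\mathfrak g=\{\Xi\in\cC:\ \Xi[U_*]=0,\ A_\Xi\in\cD_1\}.
\]
By Lemma~\ref{lem:order}, all elements of $\mathfrak g$ have order at most one on $\cU$. By \eqref{eq:bracket} and Lemma~\ref{lem:injective}, $\mathfrak g$ is a Lie algebra which $\Xi\mapsto A_\Xi$ embeds in $\cD_1$. By \eqref{eq:delta} and Corollary~\ref{cor:finite}, it is invariant under $\delta$, and $\delta$ corresponds to $[\cL,\cdot]$. Lemma~\ref{lem:inner} therefore provides $\Omega\in\mathfrak g$ such that $H_0=H-\Omega$ commutes with $\mathfrak g$. Setting $\tilde\Omega=\Omega+\Theta$, we obtain \eqref{eq:decomposition} and (a).

It remains to prove that, under \eqref{eq:decomposition} and (a), condition (b) is equivalent to $\tilde S_T=S_T$ near $U_*$. The equation with Hamiltonian $H_0$ is parabolic and has $U_*$ as a stationary solution. Its solution operators $S^0_\tau$, $0\leq\tau\leq T$, are thus defined near $U_*$.

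Since $[H_0,\Omega]=0$, both $H_0[F^s_\Omega g]$ and $DF^s_\Omega(g)H_0[g]$ solve the linear first order equation $\partial_sw=\Omega'[F^s_\Omega g]w$. They agree at $s=0$, and so they are equal. It follows that $F^s_\Omega$ commutes with $S^0_\tau$, and that $f=F^\tau_\Omega S^0_\tau g$ solves $\partial_\tau f=H_0[f]+\Omega[f]$. The same holds for $\tilde\Omega$. Therefore, near $U_*$,
\[
S_\tau=F^\tau_\Omega\circ S^0_\tau=S^0_\tau\circ F^\tau_\Omega,\qquad\tilde S_\tau=F^\tau_{\tilde\Omega}\circ S^0_\tau=S^0_\tau\circ F^\tau_{\tilde\Omega}.
\]
This gives \eqref{eq:loop}. The difference of two solutions close to $U_*$ solves a linear parabolic equation, so $S^0_T$ is injective near $U_*$ by Theorem~\ref{thm:uc}(i). The equivalence follows.
\end{proof}

\begin{corollary}
In the setting of Theorem~\ref{thm:alias}, let $\tilde S_T=S_T$ on $\cU$. Then $\tilde H=H$ on $\cU$ in each of the following cases:
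\begin{enumerate}[{\upshape(i)}]
\item $H$ has no non-zero time-independent contact symmetry vanishing at $U_*$;
\item $\gamma$ has no non-zero Killing field, as is always the case on a surface of negative Euler characteristic.
\end{enumerate}
\end{corollary}

\begin{proof}
In case (i), $[H,\Omega]=0$ forces $\Omega=0$. Then $H_0=H$, and so $\tilde\Omega=0$ as well. In case (ii), $\cD_1=\R$, so that $\tilde\cL-\cL$ is a real constant. It is zero because $e^{T\tilde\cL}=e^{T\cL}$, and Lemma~\ref{lem:injective} applies to $\tilde H-H$.
\end{proof}

\section{The aliasing problem for diffusion processes}\label{s:aliasing}

\subsection{Identification from one transition law}

By a \emph{diffusion generator} we mean an operator $\cL$ as in Section~\ref{s:weyl} with $\cL1=0$. Its invariant density is positive. So the law of the stationary sample $(X_0,X_T,X_{2T},\ldots)$ carries exactly the same information as $P=e^{T\cL}$. For a vector field $Z$, we write $e^{TZ}$ for composition with its flow at time $T$.

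\begin{theorem}\label{thm:diffusion}
Let $\cL$ and $\tilde\cL$ be diffusion generators on the closed connected manifold $M$. Then $e^{T\cL}=e^{T\tilde\cL}$ if and only if
\[
\cL=\cL_0+Z,\qquad\tilde\cL=\cL_0+\tilde Z,
\]
where $\cL_0$ is a diffusion generator and $Z,\tilde Z$ are vector fields commuting with $\cL_0$ and satisfying $e^{TZ}=e^{T\tilde Z}$. In particular:
\begin{enumerate}[{\upshape(i)}]
\item $e^{T\cL}$ always determines the diffusion matrix;
\item $e^{T\cL}$ determines $\cL$ if and only if no non-zero vector field commutes with $\cL$.
\end{enumerate}
\end{theorem}

Notice that the criterion in (ii) does not depend on $T$.

\begin{proof}
Suppose that $e^{T\cL}=e^{T\tilde\cL}$, and let $\mathfrak k=\{A\in\cD_1:A1=0\}$ be the Lie algebra of vector fields commuting with this operator. Theorem~\ref{thm:linear}(i) gives $\tilde\cL-\cL\in\mathfrak k$, and Corollary~\ref{cor:finite} gives $[\cL,\mathfrak k]\subset\mathfrak k$. By Lemma~\ref{lem:inner}, there is $Z\in\mathfrak k$ such that $\cL_0=\cL-Z$ commutes with $\mathfrak k$. Put $\tilde Z=Z+\tilde\cL-\cL$. Then
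\[
e^{T\cL}=e^{T\cL_0}e^{TZ},\qquad e^{T\tilde\cL}=e^{T\cL_0}e^{T\tilde Z}.
\]
Since $e^{T\cL_0}$ is injective, $e^{TZ}=e^{T\tilde Z}$. The same formulas prove the converse, and (i) is immediate.

To prove (ii), suppose first that $\tilde\cL\neq\cL$ has the same transition operator. If $Z\neq0$, it is a non-zero vector field commuting with $\cL$. If $Z=0$, then $\tilde Z$ is one. Conversely, the diffeomorphisms preserving $\cL$ form a closed subgroup of $\operatorname{Isom}(M,\gamma)$. If a non-zero vector field commutes with $\cL$, this compact Lie group has positive dimension, and so it contains a circle. Hence there is $Y\neq0$ with $[\cL,Y]=0$ and $e^{TY}=\mathrm{id}$. The generator $\cL+Y$ then has the same transition operator as $\cL$.
\end{proof}

\subsection{Examples and counterexamples}

The first two examples show that each feature of the conclusions of Section~\ref{s:noether} does occur. On the unit sphere $S^2$, we denote by $Z_1,Z_2,Z_3$ the standard rotation fields, with signs chosen so that $[Z_3,Z_1]=Z_2$ and $[Z_3,Z_2]=-Z_1$.

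\begin{example}[Sharpness and resonance]
On $S^n$, control the drift of a Brownian motion at quadratic cost, so that $H=\frac12\Delta u+\frac12|\nabla u|^2$. The functions $1$, $e^{-u}$ and $Zu$, with $Z$ a Killing field, are symmetries. So the bound in Theorem~\ref{thm:main}(iii) is attained.

For $n=2$, add to $H$ the term $\omega Z_3u$, with $\omega=2\pi/T$. The Bellman operator does not change, and so $Z_1u$ is still conserved in mean at horizon $T$. It is no longer a symmetry. The symmetry given by Theorem~\ref{thm:main} is $\cos(\omega t)Z_1u-\sin(\omega t)Z_2u$.
\end{example}

\begin{example}[Lie point symmetries do not suffice]\label{ex:contact}
On $\R/2\pi\mathbb{Z}$, consider $H^\flat=u_{xx}+u_{xx}^2+u_x^2$ near the zero function. It has the symmetry $u_x$. Let $F$ be the contact flow of $u_x^2\sin x$ at a small time $\varepsilon$, and set
\[
H[g]=DF(g)^{-1}H^\flat[Fg],\qquad\Omega[g]=DF(g)^{-1}\partial_x(Fg).
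\]
Then $H$ has order two, does not depend on $u$, and is close to $H^\flat$. Near the zero jet it is therefore increasing in $u_{xx}$ and strictly convex in $(u_x,u_{xx})$. Being the supremum of its tangent planes, it is there the Hamiltonian of a control problem. Its symmetry
\[
\Omega=u_x+\varepsilon u_x^2\cos x+O(\varepsilon^2)
\]
is not affine in $u_x$, and its flow is $2\pi$-periodic. So $H$ and $H+(2\pi/T)\Omega$ have the same Bellman operator near zero, although their difference does not generate a Lie point transformation. For large $T$, both are strictly convex in $(u_x,u_{xx})$.
\end{example}

The last two examples concern the hypotheses.

\begin{example}[Time-dependent coefficients]\label{ex:time}
On $S^2$, take $H_t=\Delta u+a(t)Z_3^2u$, where $a\not\equiv0$ is smooth, $|a|<1$ and $\int_0^Ta=0$. Its Bellman operator is $e^{T\Delta}$, so the diffusion matrix is not determined. Moreover, $Z_1u$ is conserved in mean at horizon $T$.

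Put $\alpha(t)=\int_t^Ta$. If a symmetry had final value $Z_1u$, its linearization at zero would act on spherical harmonics as
\[
e^{\alpha(t)Z_3^2}\,Z_1\,e^{-\alpha(t)Z_3^2}.
\]
The two matrix entries of this operator between the normalized harmonics $Y_l^l$ and $Y_l^{l-1}$ have moduli $\sqrt{l/2}\,e^{\pm(2l-1)\alpha(t)}$. When $\alpha(t)\neq0$, one of them grows exponentially in $l$, which is impossible for a differential operator. So $Z_1u$ does not extend to a symmetry of any finite order.
\end{example}

\begin{example}[Non-compact state space]\label{ex:OU}
This is an instance of the Gaussian aliasing studied in \cite{Phillips,HSar}. On $\R^2$, let $\mathsf J$ be the rotation by $\pi/2$ and let $\omega=2\pi/T$. Let $C$ be a symmetric matrix which is close to the identity $I$ but is not a multiple of it. Consider the Ornstein--Uhlenbeck processes whose drift and noise covariance matrices are
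\[
(-I,\ 2C)\qquad\text{and}\qquad\bigl(-I+\omega\mathsf J,\ 2C-\omega(\mathsf JC-C\mathsf J)\bigr).
\]
Both are non-degenerate and have stationary covariance $C$. At time $T$, both have Gaussian transition law with mean $e^{-T}x$ and covariance $(1-e^{-2T})C$. Their diffusion matrices differ, so Theorem~\ref{thm:diffusion} fails on $\R^2$.
\end{example}

\end{document}
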